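\documentclass[aos,preprint]{imsart}

\RequirePackage[OT1]{fontenc}
\RequirePackage{amsthm,amsmath,amssymb}
\RequirePackage[numbers]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\fn}{\widehat f_n}
\newcommand{\Fn}{\widehat F_n}
\newcommand{\Un}{\widehat U_n}
\newcommand{\mn}{\widehat\mu_n}
\newcommand{\ind}{\mathbf 1}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Rate Optimal Distribution-Free Bounds for the Weighted Integrated Errors of the Grenander Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Weighted Errors of the Grenander Estimator}

\begin{abstract}
We study the Grenander estimator of an arbitrary nonincreasing density, which may be unbounded and discontinuous and may have unbounded support. Shashiashvili bounded its integrated square error with weight $x$ by twice the Kolmogorov--Smirnov statistic, and thereby its risk by $\sqrt{2\pi}\,n^{-1/2}$. We prove that this inequality remains true with a distribution-free statistic which never exceeds the Kolmogorov--Smirnov statistic and has order $n^{-2/3}$. We also show that the risk is at most $3n^{-2/3}$ for every density and every $n$, and that no estimator has a better uniform rate. A second inequality, for a cubic error, gives the minimax rate on $[0,1]$ for every power $p\geq1$ of the error and every weight $x^\gamma$. The Grenander estimator attains each of these rates with no logarithmic loss.
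\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

A shape restriction on a density can take the place of smoothness assumptions and of the choice of a bandwidth. The oldest example is due to Grenander (1956), who showed that the likelihood is maximized over all nonincreasing densities by the slope of the least concave majorant of the empirical distribution function. The cube root asymptotics of this estimator at a point were found by Prakasa Rao (1969) and Groeneboom (1985). A recent survey is Samworth (2025).

Global cube root rates are known under further conditions on the density. For densities on $[0,1]$ bounded by $H$, Birg\'e (1987, 1989) showed that the minimax $L_1$-risk has order $(\ln(1+H)/n)^{1/3}$ and that the Grenander estimator attains it. Van de Geer (1993, 2000) obtained the Hellinger rate $n^{-1/3}$ under boundedness or integrability conditions; see Kim, Kur and Guntuboyina (2024) for multivariate extensions. Kulikov and Lopuha\"a (2005) and Durot (2007) treated $L_p$-errors for smooth, strictly decreasing densities. In isotonic regression with a bounded signal, Zhang (2002) proved cube root bounds for the $\ell_p$-risk, $1\leq p<3$. For the $L_1$ and Hellinger distances some condition is unavoidable, since in these distances no estimator is uniformly consistent over all nonincreasing densities. Shashiashvili (2018) discovered that a suitable weight restores uniformity. Our aim is to find the true size of the weighted error.

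Denote by $\mathcal D$ the class of right-continuous nonincreasing probability densities on $(0,\infty)$, and by $\mathcal D_1$ the subclass of those which vanish on $[1,\infty)$. The observations $X_1,\dots,X_n$ are independent, with density $f\in\mathcal D$, distribution function $F$ and empirical distribution function $F_n$. The least concave majorant of $F_n$ on $[0,\infty)$ is $\Fn$, and its right derivative is $\fn$. The function $\fn$ differs from the usual left-continuous Grenander estimator at finitely many points only. Put
\begin{equation}\label{eq:1.1}
 L_n=\int_0^\infty(\fn(x)-f(x))^2x\,dx,\qquad D_n=\sup_{x\geq0}|F_n(x)-F(x)|.
\end{equation}
Shashiashvili (2018) proved for $f\in\mathcal D_1$ that
\begin{equation}\label{eq:1.2}
 L_n\leq2D_n\quad(P\text{-a.s.}),\qquad EL_n\leq\sqrt{2\pi}\,n^{-1/2}.
\end{equation}
To our knowledge, no better rate has been established uniformly over $\mathcal D_1$.

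We shall replace $D_n$ by a smaller statistic. The variables $F(X_i)$ are uniform on $(0,1)$, and we write
\[
 \beta_n(t)=\frac1n\sum_{i=1}^n\ind\{F(X_i)\leq t\}-t,\qquad0\leq t\leq1.
\]
We work throughout on the event of probability one on which the $F(X_i)$ are distinct and lie in $(0,1)$. On this event $F_n-F=\beta_n(F)$ and $\beta_n(0)=\beta_n(1)=0$. For a partition $\Delta$ by rational points $0=t_0<\dots<t_k=1$, let $v_\Delta$ be the piecewise linear interpolant of $\beta_n$ at these points, and set
\begin{equation}\label{eq:1.3}
 D_n(\Delta)=\sup_{[0,1]}|\beta_n-v_\Delta|,\qquad
 Q_n(\Delta)=\sum_{j=1}^k\frac{(\beta_n(t_j)-\beta_n(t_{j-1}))^2}{t_j-t_{j-1}}.
\end{equation}
Thus $D_n(\Delta)$ is the largest Kolmogorov--Smirnov discrepancy within a cell, and $nQ_n(\Delta)$ is Pearson's chi-square statistic. Define
\begin{equation}\label{eq:1.4}
 S_n=\inf_\Delta\Big(\sqrt{D_n(\Delta)}+\sqrt{Q_n(\Delta)}\Big)^2.
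\end{equation}
The law of $S_n$ does not depend on $f$, and the partition with one cell shows that $S_n\leq D_n$.

The main result (Theorem \ref{th:2.1}) states that, for every $f\in\mathcal D$ and every $n$,
\begin{equation}\label{eq:1.5}
 L_n\leq2S_n\quad(P\text{-a.s.}),\qquad ES_n\leq9n^{-2/3},\qquad EL_n\leq3n^{-2/3},
\end{equation}
and that $L_n\leq35(n^{-2/3}+n^{-1}\ln(3/\alpha))$ with probability at least $1-\alpha$.

In Section \ref{sec:3} we show by a different method that the cubic error
\begin{equation}\label{eq:1.6}
 T_n=\int_0^\infty\frac{|\fn(x)-f(x)|^3}{\max(\fn(x),f(x))}\,x\,dx\qquad(0/0=0)
\end{equation}
is at most of order $1/n$, with exponential tails, uniformly over $\mathcal D$. From this we determine the minimax rate over $\mathcal D_1$ for each loss $\int|\widetilde f-f|^px^\gamma\,dx$, $p\geq1$, and show that $\fn$ attains it. For the scale invariant weight $x^{p-1}$ the rate is $n^{-\min(p-1,\,p/3,\,1)}$. In particular, the exponent $2/3$ in \eqref{eq:1.5} is the best possible. We do not claim that our numerical constants are sharp.

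\section{The auxiliary lemmas, the main theorem and their proofs}
\label{sec:2}

Four lemmas precede the theorem. We shall use the lemma of Marshall (1970), $\sup|\Fn-F|\leq D_n$, and the Dvoretzky--Kiefer--Wolfowitz inequality in the form of Massart (1990),
\begin{equation}\label{eq:2.1}
 P(D_n>z)\leq2e^{-2nz^2},\qquad z>0.
\end{equation}
By integration it gives
\begin{equation}\label{eq:2.2}
 ED_n^2\leq\frac1n,\qquad ED_n^6\leq\frac3{2n^3}.
\end{equation}
The first lemma combines Lemmas 2.1 and 2.2 of Shashiashvili (2018) with Khinchine's classical representation of $f$ as a mixture of uniform densities.

\begin{lemma}\label{lem:2.1}
If $f\in\mathcal D$, then $xf(x)\leq F(x)\leq1$ and $\int_0^\infty xf^2(x)\,dx\leq1/2$. Moreover, $\mu(dy)=-y\,df(y)$ is a probability measure on $(0,\infty)$, and
\begin{equation}\label{eq:2.3}
 \mu((x,\infty))=xf(x)+1-F(x),\qquad x>0.
\end{equation}
\end{lemma}

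\begin{proof}
Monotonicity gives $xf(x)\leq F(x)$, and so $\int xf^2\,dx\leq\int F\,dF=1/2$. Write $y=\int_0^yds$. Since $f(\infty)=0$, Fubini's theorem gives $\mu((x,\infty))=\int_0^\infty f(\max(s,x))\,ds$, which is \eqref{eq:2.3}. As $x\downarrow0$, this tends to $1$.
\end{proof}

The lemma applies to $\fn$ as well. Hence $L_n\leq1$, and $\mn(dy)=-y\,d\fn(y)$ is a probability measure. For a difference $\nu$ of two probability measures on $(0,\infty)$ put $\psi_\nu(x)=\nu([x,\infty))$. If $V(x)=V(0)+\int_0^xV'(s)\,ds$ with $V'$ integrable on $(0,\infty)$, then Fubini's theorem gives
\begin{equation}\label{eq:2.4}
 \int V\,d\nu=\int_0^\infty V'(x)\psi_\nu(x)\,dx.
\end{equation}
We write $\psi_n$ for $\psi_{\mn-\mu}$ and $\|\cdot\|_q$ for the norm of $L_q(dF)$.

\begin{lemma}\label{lem:2.2}
For every Lipschitz function $v$ on $[0,1]$, which may depend on the sample,
\begin{equation}\label{eq:2.5}
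\begin{split}
 L_n&\leq\int\beta_n(F)\,d(\mn-\mu)\\
 &=\int(\beta_n-v)(F)\,d(\mn-\mu)+\int v'(F)\,\psi_n\,dF.
\end{split}
\end{equation}
Furthermore,
\begin{equation}\label{eq:2.6}
 \|\psi_n\|_1\leq\sqrt{L_n/2}+D_n,\qquad\|\psi_n\|_2\leq\sqrt{L_n}+D_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\fn-f$ and $G=\Fn-F$. By \eqref{eq:2.3}, $\psi_n(x)=xg(x)-G(x)$ outside a countable set. Since $G(0)=G(\infty)=0$, we have $\int gG\,dx=0$, and \eqref{eq:2.4} yields
\[
 \int G\,d(\mn-\mu)=\int_0^\infty g(x)(xg(x)-G(x))\,dx=L_n.
\]
This is the identity on which Shashiashvili's proof of \eqref{eq:1.2} rests. Now $G\geq F_n-F$ everywhere, with equality at the vertices of $\Fn$, and these vertices carry $\mn$. This proves the inequality in \eqref{eq:2.5}. The equality is \eqref{eq:2.4} for $V=v(F)$.

By Lemma \ref{lem:2.1} and the Cauchy--Schwarz inequality, $\int x|g|f\,dx\leq\sqrt{L_n/2}$ and $\int x^2g^2f\,dx\leq L_n$. Together with Marshall's lemma this proves \eqref{eq:2.6}.
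\end{proof}

The choice $v=0$ gives \eqref{eq:1.2}. To do better we need a function $v$ which is close to $\beta_n$ and has a small derivative. For the Wiener process this is the taut string problem studied by Lifshits and Setterqvist (2015). We give two constructions. The first uses adaptive bisection, a device of approximation theory which goes back to Birman and Solomjak (1967).

\begin{lemma}\label{lem:2.3}
For every $r\geq2/n$ there is a random partition $\Delta_r$ such that
\begin{equation}\label{eq:2.7}
 D_n(\Delta_r)\leq r,\qquad EQ_n(\Delta_r)\leq\frac{16}{n^2r^2}.
\end{equation}
\end{lemma}

\begin{proof}
For an interval $I=(s,t]$ of length $|I|$, let $N_I$ be the number of the points $F(X_i)$ in $I$. Let $D_I$ be the uniform distance on $[s,t]$ between $\beta_n$ and its chord. Then $D_I$ is $N_I/n$ times the Kolmogorov--Smirnov statistic of these $N_I$ points with respect to the uniform law on $I$. Given $N_I$, the points form a uniform sample from $I$. Hence, by \eqref{eq:2.2},
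\begin{equation}\label{eq:2.8}
 D_I\leq\frac{N_I}n,\qquad E(D_I^6\mid N_I)\leq\frac{3N_I^3}{2n^6}.
\end{equation}
Start from $(0,1]$ and keep halving every cell $I$ for which $D_I>r$. A cell with at most two points is never halved, so the procedure stops. It produces a partition $\Delta_r$ with $D_n(\Delta_r)\leq r$.

The initial value of $Q_n$ is $0$. Splitting $I$ into halves $I'$ and $I''$ increases it by
\[
 c_I=\frac{(N_{I'}-N_{I''})^2}{n^2|I|}.
\]
Therefore $Q_n(\Delta_r)\leq\sum_Ic_I\ind\{D_I>r\}$, where the sum is over all dyadic intervals. We bound the mean of each term in two ways.

First, $Ec_I=1/n$. Secondly, at the midpoint of $I$ the function $\beta_n$ differs from its chord by $(N_{I'}-N_{I''})/(2n)$, so $c_I\leq4D_I^2/|I|$. If $D_I>r$, then $N_I\geq3$, and hence $N_I^3\leq\frac92N_I(N_I-1)(N_I-2)$. The mean of $N_I(N_I-1)(N_I-2)$ is at most $n^3|I|^3$. Thus \eqref{eq:2.8} gives
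\[
 E\big(c_I\ind\{D_I>r\}\big)\leq\frac4{|I|r^4}\,E\big(D_I^6\ind\{N_I\geq3\}\big)\leq\frac{27|I|^2}{n^3r^4}.
\]
There are $2^j$ dyadic intervals of length $2^{-j}$, and so
\[
 EQ_n(\Delta_r)\leq\sum_{j\geq0}\min\Big(\frac{2^j}n,\frac{27\cdot2^{-j}}{n^3r^4}\Big)
 \leq\frac{\sqrt{27}}{n^2r^2}\sum_{j\in\mathbb Z}2^{-|j-j_0|},
\]
where $j_0$ is the real value of $j$ at which the two entries of the minimum agree. If $\theta$ is the fractional part of $j_0$, the last sum equals $2^{1-\theta}+2^\theta\leq3$. Finally, $3\sqrt{27}<16$.
\end{proof}

The second construction is the least $\lambda$-Lipschitz majorant
\begin{equation}\label{eq:2.9}
 v_\lambda(t)=\sup_{0\leq s\leq1}\big(\beta_n(s)-\lambda|s-t|\big),\qquad\lambda>0.
\end{equation}
Such envelopes of L\'evy processes were studied by Abramson and Evans (2014). We need two classical facts about sums $W_k=\xi_1+\dots+\xi_k$, $W_0=0$. If $\xi_1,\dots,\xi_m$ are exchangeable and integrable, then (Kac (1954), Spitzer (1956))
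\begin{equation}\label{eq:2.10}
 E\max_{0\leq k\leq m}W_k=\sum_{k=1}^m\frac1k\,E\max(W_k,0).
\end{equation}
If the $\xi_k$ are i.i.d. with negative mean, then (Kingman (1962))
\begin{equation}\label{eq:2.11}
 E\sup_{k\geq0}W_k\leq\frac{\operatorname{Var}\xi_1}{2|E\xi_1|}.
\end{equation}

\begin{lemma}\label{lem:2.4}
For all $\lambda>0$ and $t\in[0,1]$,
\begin{equation}\label{eq:2.12}
 E\big(v_\lambda(t)-\beta_n(t)\big)\leq\frac1{n\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for either sign,
\begin{equation}\label{eq:2.13}
 E\sup_{0\leq h\leq1}\big(\pm\beta_n(h)-\lambda h\big)\leq\frac1{2n\lambda}.
\end{equation}
The sequence $W_k=\pm\beta_n(k/m)-\lambda k/m$, $0\leq k\leq m$, has exchangeable increments. Let $W_k^*$ be the same sequence with the points $F(X_i)$ replaced by a Poisson process of intensity $n$.

A convex function $\phi$ satisfies $\phi(j)\geq\phi(0)+j(\phi(1)-\phi(0))$ for integers $j\geq0$. So its expectation under a Bernoulli law is at most that under the Poisson law with the same mean. Replacing the summands one at a time extends this to binomial laws. Hence $E\max(W_k,0)\leq E\max(W_k^*,0)$, and \eqref{eq:2.10} gives $E\max_kW_k\leq E\max_kW_k^*$. The increments of $W^*$ are i.i.d. with mean $-\lambda/m$ and variance $1/(nm)$, so $E\max_kW_k^*\leq1/(2n\lambda)$ by \eqref{eq:2.11}. Letting $m=2^j\to\infty$ and using the right-continuity of $\beta_n$, we obtain \eqref{eq:2.13}.

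Now $v_\lambda(t)-\beta_n(t)$ is at most the sum of the two nonnegative variables
\[
 \sup_{0\leq h\leq1-t}\big(\beta_n(t+h)-\beta_n(t)-\lambda h\big),\quad
 \sup_{0\leq h\leq t}\big(\beta_n(t-h)-\beta_n(t)-\lambda h\big).
\]
As processes in $h$, the increments here have the laws of $\beta_n(h)$ and $-\beta_n(h-)$, respectively, where $\beta_n(0-)=0$. By \eqref{eq:2.13}, each variable has mean at most $1/(2n\lambda)$.
\end{proof}

For the deviation bound we use Talagrand's inequality in the version of Bousquet (2002). Let $Z=\sup_\psi\int\psi\,d(F_n-F)$, where $\psi$ runs over a countable class with $|\psi-\int\psi\,dF|\leq B$ and $\operatorname{Var}\psi(X_1)\leq\delta^2$. Then, for $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:2.14}
 Z\leq EZ+\sqrt{2t(\delta^2+2B\,EZ)/n}+\frac{Bt}{3n}.
\end{equation}

\begin{thm}[Main result]\label{th:2.1}
Let $f\in\mathcal D$ and $n\geq1$. The distribution-free statistic \eqref{eq:1.4} satisfies $S_n\leq D_n$ and $ES_n\leq9n^{-2/3}$, and
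\begin{equation}\label{eq:2.15}
 \int_0^\infty(\fn(x)-f(x))^2x\,dx\leq2S_n\quad(P\text{-a.s.}).
\end{equation}
Moreover,
\begin{equation}\label{eq:2.16}
 EL_n\leq\min\Big(3,\;2+\frac43\,n^{-1/6}\Big)\,n^{-2/3},
\end{equation}
and for every $t>0$,
\begin{equation}\label{eq:2.17}
 P\Big(L_n>35\Big(n^{-2/3}+\frac tn\Big)\Big)\leq3e^{-t}.
\end{equation}
\end{thm}

\begin{proof}
We have already noted that $S_n\leq D_n$. Put $r=4n^{-2/3}$, so that $r\geq2/n$. Lemma \ref{lem:2.3} and Minkowski's inequality give
\[
 \sqrt{ES_n}\leq\sqrt r+\frac4{nr}=3n^{-1/3}.
\]

To prove \eqref{eq:2.15}, take any partition $\Delta$ and write $d=\sqrt{D_n(\Delta)}$, $q=\sqrt{Q_n(\Delta)}$. Then $d\leq1$ by \eqref{eq:2.8}, and $q^2=\int_0^1(v_\Delta')^2\,dt=\|v_\Delta'(F)\|_2^2$. Since $v_\Delta$ vanishes at $0$ and $1$, we have $\sup|v_\Delta|\leq\frac12\int_0^1|v_\Delta'|\,dt\leq q/2$. Thus $D_n\leq d+q/2$. Lemma \ref{lem:2.2} with $v=v_\Delta$ gives $L_n\leq2d^2+q(\sqrt{L_n}+D_n)$, whence
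\[
 L_n-q\sqrt{L_n}\leq2d^2+dq+\frac{q^2}2.
\]
The function $z^2-qz$ is strictly increasing for $z\geq q/2$. At $z=\sqrt2(d+q)$ it equals
\[
 2d^2+(4-\sqrt2)dq+(2-\sqrt2)q^2\geq2d^2+dq+\frac{q^2}2.
\]
Therefore $L_n\leq2(d+q)^2$, and \eqref{eq:2.15} follows.

To prove \eqref{eq:2.16}, apply Lemma \ref{lem:2.2} with $v=v_\lambda$. Since $v_\lambda\geq\beta_n$ and $|v_\lambda'|\leq\lambda$,
\[
 L_n\leq\int(v_\lambda-\beta_n)(F)\,d\mu+\lambda\big(\sqrt{L_n/2}+D_n\big).
\]
The probability measure $\mu$ is not random. So Lemma \ref{lem:2.4}, Jensen's inequality and \eqref{eq:2.2} give
\[
 EL_n\leq\frac1{n\lambda}+\lambda\big(\sqrt{EL_n/2}+n^{-1/2}\big).
\]
Minimizing over $\lambda$ and writing $c=n^{2/3}EL_n$, we arrive at
\[
 c^2-\sqrt{8c}\leq4n^{-1/6}.
\]
The left-hand side is convex in $c$, and at $c=2$ it has value $0$ and derivative $3$. Hence $3(c-2)\leq4n^{-1/6}$. It also exceeds $4$ for $c\geq3$, so $c<3$. This proves \eqref{eq:2.16}.

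It remains to prove \eqref{eq:2.17}. Put $\varepsilon=(n^{-2/3}+t/n)^{1/2}$, $\delta=7\varepsilon$ and
\[
 Z=\sup_\nu\int\beta_n(F)\,d\nu=\sup_\nu\int\psi_\nu\,d(F_n-F),
\]
where $\nu$ runs over the differences of two probability measures on $(0,\infty)$ with $\|\psi_\nu\|_2\leq\delta$. A difference of probability measures remains one after multiplication by a number in $[0,1]$. The supremum is unchanged if both measures are required to consist of finitely many rational atoms with rational masses. To see this, shrink $\nu$ slightly and approximate $\psi_\nu$ pointwise. So \eqref{eq:2.14} applies with $B=2$.

By \eqref{eq:2.4} for $V=v_{\Delta_r}(F)$ we have $Z\leq2r+\delta\sqrt{Q_n(\Delta_r)}$, and therefore $EZ\leq8n^{-2/3}+\delta n^{-1/3}$. Also $\sqrt{8t\,EZ/n}\leq EZ+2t/n$. Hence, with probability at least $1-e^{-t}$,
\[
 Z\leq16n^{-2/3}+\frac{3t}n+\delta\big(2n^{-1/3}+\sqrt{2t/n}\big)\leq(16+7\sqrt6)\varepsilon^2\leq35\varepsilon^2.
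\]
By \eqref{eq:2.1}, $D_n\leq\varepsilon$ with probability at least $1-2e^{-t}$. Suppose that both events occur. If $\|\psi_n\|_2\leq\delta$, then $L_n\leq Z\leq35\varepsilon^2$ by \eqref{eq:2.5}. Otherwise we take $\nu=\delta(\mn-\mu)/\|\psi_n\|_2$ and obtain from Lemma \ref{lem:2.2}
\[
 L_n\leq\frac Z\delta\,\|\psi_n\|_2\leq5\varepsilon\big(\sqrt{L_n}+\varepsilon\big).
\]
Then $\sqrt{L_n}\leq\frac12(5+\sqrt{45})\varepsilon$, and again $L_n\leq35\varepsilon^2$.
\end{proof}

Let us compare the theorem with \eqref{eq:1.2}. The risk bound $3n^{-2/3}$ is smaller than $\sqrt{2\pi}\,n^{-1/2}$ for all $n\geq3$. For $n\leq2$ both exceed the trivial bound $1$.

The inequality $L_n\leq2D_n$ could not have been improved by lowering its constant. Indeed, let $h=1/(2k)$ with an integer $k\geq2$. Let $F$ be the linear interpolant of $2x-x^2$ on $[0,1]$ at the even multiples of $h$, and let $H$ be its interpolant at $0$, $1$ and the odd multiples of $h$. Then $\sup|H-F|=h^2$ and $|H'-F'|=2h$ almost everywhere on $(h,1-h)$, so
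\[
 \int_0^1(H'-F')^2x\,dx\geq2h^2(1-2h).
\]
The event $\sup|F_n-H|\leq1/n$ has positive probability under $F$. On it $\int(\fn-H')^2x\,dx\leq2/n$, by the deterministic argument of Lemma \ref{lem:2.2} with $H$ in place of $F$. Taking $h$ small and then $n$ large, we see that $L_n/D_n$ comes arbitrarily close to $2$ with positive probability.

The term $t/n$ in \eqref{eq:2.17} is necessary for every estimator. Let $0<t\leq n$ and $\eta=t/(2n)$. Let $f_0$ and $f_1$ be the uniform densities on $(0,1)$ and $(0,1-\eta)$, and let $P_0$ and $P_1$ be the laws of the sample. Then $\int(f_0-f_1)^2x\,dx=\eta$, so no function has weighted square distance less than $\eta/4$ from both. Also $P_0\geq(1-\eta)^nP_1\geq e^{-t}P_1$. Hence, under one of the two laws, the error of a given estimator is at least $t/(8n)$ with probability at least $e^{-t}/2$. The optimality of the rate $n^{-2/3}$ is a special case of Theorem \ref{th:3.2} below.

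\section{The cubic inequality and the optimal rates for other powers and weights}
\label{sec:3}

We now use the inverse process of Groeneboom (1985). For $b>0$ define $U(b)$ and $\Un(b)$ in $[0,1/b]$ by
\[
 \{x>0:f(x)>b\}=(0,U(b)),\qquad\{x>0:\fn(x)>b\}=(0,\Un(b)).
\]
By Fubini's theorem, $U$ and $\Un$ are probability densities in $b$. The point $y=\Un(b)$ is either $0$ or an observation at which $\Fn$ has a vertex. It maximizes $\Fn(x)-bx$ and satisfies $\Fn(y)=F_n(y)$, so it also maximizes $F_n(x)-bx$. Thus
\begin{equation}\label{eq:3.1}
\begin{aligned}
 F_n(y)-F_n(s)&\geq b(y-s),\qquad0\leq s<y,\\
 F_n(s)-F_n(y)&\leq b(s-y),\qquad s>y.
\end{aligned}
\end{equation}
We measure the distance between $\Un(b)$ and $U(b)$ by
\[
 \tau^+(b)=\int_{(U(b),\Un(b))}\frac{(b-f)^2}b\,dx,\qquad
 \tau^-(b)=\int_{(\Un(b),U(b))}\frac{(f-b)^2}f\,dx,
\]
where an interval with reversed endpoints is empty.

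\begin{lemma}\label{lem:3.1}
For all $f\in\mathcal D$, $b>0$, $t>0$ and either sign,
\begin{equation}\label{eq:3.2}
 P(n\tau^\pm(b)\geq t)\leq2e^{-t/2},\qquad E\exp(n\tau^\pm(b)/4)\leq3.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=U(b)$, $y=\Un(b)$ and $w=|f-b|/\max(f,b)$. The function $w$ takes values in $[0,1]$. It is nonincreasing on $(0,u)$ and nondecreasing on $(u,\infty)$.

Extend the sample to an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $n$. Then $\Pi=\sum_{i\leq N}\delta_{X_i}$ is a Poisson process with intensity $nf$. The integer $n$ is a median of $N$ (see Choi (1994)), so $P(N\geq n)\geq1/2$ and $P(N\leq n)\geq1/2$.

Suppose that $y>u$. Each nonempty set $\{x\in(u,y]:w(x)>z\}$ is an interval containing its right endpoint $y$. Applying \eqref{eq:3.1} and integrating over $z$, we get
\[
 \int_{(u,y]}w\,dF_n\geq b\int_u^yw\,dx.
\]
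The process
\[
 M_s=\exp\bigg(\int_{(u,s]}w\,d\Pi-n\int_u^s(e^w-1)f\,dx\bigg),\qquad s\geq u,
\]
is a positive martingale with mean $1$. On $(u,\infty)$ we have $f=b(1-w)$. So, if $y>u$ and $N\geq n$,
\[
 \ln M_y\geq nb\int_u^y\big(1-(1-w)e^w\big)\,dx\geq\frac{nb}2\int_u^yw^2\,dx=\frac{n\tau^+(b)}2,
\]
because $1-(1-w)e^w=\int_0^wze^z\,dz$. By the independence of $N$ and the maximal inequality for positive martingales,
\[
 \frac12P(n\tau^+(b)\geq t)\leq P\Big(\sup_sM_s\geq e^{t/2}\Big)\leq e^{-t/2}.
\]

If $y<u$, the second inequality in \eqref{eq:3.1} gives in the same way $\int_{(y,u)}w\,dF_n\leq b\int_y^uw\,dx$. As $s$ decreases from $u$ to $0$, the process
\[
 M_s^-=\exp\bigg(-\int_{(s,u)}w\,d\Pi+n\int_s^u(1-e^{-w})f\,dx\bigg)
\]
is a positive martingale with mean $1$. On $(0,u)$ we have $b=f(1-w)$. So, if $y<u$ and $N\leq n$,
\[
 \ln M_y^-\geq n\int_y^u\big(1-e^{-w}-w(1-w)\big)f\,dx\geq\frac n2\int_y^uw^2f\,dx=\frac{n\tau^-(b)}2.
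\]
The tail bound for $\tau^-(b)$ follows as before. Finally,
\[
 E\exp(n\tau^\pm(b)/4)\leq1+\int_0^\infty\frac14e^{t/4}\cdot2e^{-t/2}\,dt=3.\qedhere
\]
\end{proof}

Because of the weight $x$, the levels $b$ at which $\Un(b)$ is much larger than $U(b)$ need a separate estimate. Put $a(b)=2U(b/3)$, so that $\int_0^\infty a(b)\,db=6$, and
\[
 R_n=\frac12\int_0^\infty b\,\Un(b)^2\,\ind\{\Un(b)>a(b)\}\,db.
\]

\begin{lemma}\label{lem:3.2}
For all $f\in\mathcal D$ we have $E\exp(nR_n/22)\leq3$.
\end{lemma}

\begin{proof}
Let $\theta=1/22$. Jensen's inequality for the probability measure $\Un(b)\,db$ gives
\begin{equation}\label{eq:3.3}
 e^{\theta nR_n}-1\leq\int_0^\infty\Un(b)\big(e^{\theta nb\Un(b)/2}-1\big)\ind\{\Un(b)>a(b)\}\,db.
\end{equation}
If $\Un(b)>a(b)$, then $\Un(b)=X_i$ for some $i$. Fix $i$, condition on $X_i=y>a(b)$, and put $s=nby/2$. By \eqref{eq:3.1}, the equality $\Un(b)=y$ requires at least $s$ observations in $(y/2,y]$. On this interval $f\leq b/3$. So the number $K$ of the other observations in it is binomial with mean at most $s/3$, and
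\[
 P(\Un(b)=X_i\mid X_i=y)\leq P(1+K\geq s)\leq3^{1-s}E3^K\leq3e^{-2s/5}.
\]
Here we used $E3^K\leq e^{2s/3}$ and $\ln3-2/3>2/5$. Take expectations in \eqref{eq:3.3}, sum over $i$, and change the variable from $b$ to $s$. We obtain
\begin{align*}
 Ee^{\theta nR_n}-1&\leq n\int_0^\infty f(y)\int_0^\infty y\,(e^{\theta s}-1)\,3e^{-2s/5}\,\frac{2\,ds}{ny}\,dy\\
 &=6\Big(\frac1{2/5-\theta}-\frac52\Big)=\frac{25}{13}<2.\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{th:3.1}
For every $f\in\mathcal D$ and every $n\geq1$, the cubic error \eqref{eq:1.6} satisfies
\begin{equation}\label{eq:3.4}
 E\exp(nT_n/150)\leq3.
\end{equation}
In particular, $ET_n\leq165/n$.
\end{thm}

\begin{proof}
At the points where $\fn<f$ and where $\fn>f$ we have, respectively,
\[
 \frac{(f-\fn)^3}{f}=3\int_{\fn}^f\frac{(f-b)^2}f\,db,\qquad
 \frac{(\fn-f)^3}{\fn}\leq3\int_f^{\fn}\frac{(b-f)^2}b\,db.
\]
Multiplying by $x$ and changing the order of integration, we get
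\[
 \frac{T_n}3\leq\int_0^\infty\bigg(\int_{(\Un(b),U(b))}\frac{(f-b)^2}f\,x\,dx
 +\int_{(U(b),\Un(b))}\frac{(b-f)^2}b\,x\,dx\bigg)db.
\]
The first inner integral is at most $U(b)\tau^-(b)$. The second is at most $a(b)\tau^+(b)$ if $\Un(b)\leq a(b)$, and it is always at most $b\,\Un(b)^2/2$. Hence $T_n\leq3(A_n+6B_n+R_n)$, where
\[
 A_n=\int_0^\infty\tau^-(b)U(b)\,db,\qquad B_n=\int_0^\infty\tau^+(b)\frac{a(b)}6\,db.
\]
Both $U$ and $a/6$ are nonrandom probability densities. By Jensen's inequality and Lemma \ref{lem:3.1}, $Ee^{nA_n/4}\leq3$ and $Ee^{nB_n/4}\leq3$. Since
\[
 \frac{nT_n}{150}\leq\frac4{50}\cdot\frac{nA_n}4+\frac{24}{50}\cdot\frac{nB_n}4+\frac{22}{50}\cdot\frac{nR_n}{22},
\]
the convexity of the exponential function and Lemma \ref{lem:3.2} give \eqref{eq:3.4}. The bound for $ET_n$ follows from Jensen's inequality, as $150\ln3<165$.
\end{proof}

This inequality controls the whole family of losses
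\[
 \ell_{p,\gamma}(\varphi,f)=\int_0^\infty|\varphi(x)-f(x)|^px^\gamma\,dx,\qquad p\geq1,\quad\gamma\geq p-1.
\]
We use the same notation for $\gamma<p-1$. Denote by
\[
 \mathcal R_n(p,\gamma)=\inf_{\widetilde f_n}\sup_{f\in\mathcal D_1}E\,\ell_{p,\gamma}(\widetilde f_n,f)
\]
the minimax risk, where the infimum is over all estimators. To bound it from below we use the following form of the lemma of Assouad (1983). Birg\'e (1987) applied this method to monotone densities with the $L_1$-loss.

\begin{lemma}\label{lem:3.3}
Let $J_1,\dots,J_k$ be disjoint intervals. Let $f_\omega\in\mathcal D_1$, $\omega\in\{0,1\}^k$, be such that the restriction of $f_\omega$ to $J_i$ depends only on $\omega_i$. Suppose that, whenever $\omega$ and $\omega'$ differ only in the $i$-th coordinate,
\[
 \int\sqrt{f_\omega f_{\omega'}}\,dx\geq\frac n{n+1},\qquad\int_{J_i}|f_\omega-f_{\omega'}|^px^\gamma\,dx\geq d_i.
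\]
Then $\mathcal R_n(p,\gamma)\geq2^{-p-1}e^{-2}(d_1+\dots+d_k)$.
\end{lemma}

\begin{proof}
For such a pair let $q$ and $q'$ be the joint densities of the sample. By the Cauchy--Schwarz inequality,
\[
 \int\min(q,q')\geq\frac12\Big(\int\sqrt{qq'}\Big)^2\geq\frac12\Big(\frac n{n+1}\Big)^{2n}\geq\frac{e^{-2}}2.
\]
The losses on $J_i$ of any function with respect to $f_\omega$ and $f_{\omega'}$ add up to at least $2^{1-p}d_i$. So the two risks on $J_i$ add up to at least $2^{-p}e^{-2}d_i$. Averaging over $\omega$ and summing over $i$ completes the proof.
\end{proof}

\begin{thm}\label{th:3.2}
Let $p\geq1$. If $\gamma<p-1$, then $\mathcal R_n(p,\gamma)=\infty$ for all $n$. If $\gamma\geq p-1$, put
\[
 \rho=\begin{cases}\min(p-1,\;p/3,\;1),&\gamma=p-1,\\ \min(p/3,\;1),&\gamma>p-1.\end{cases}
\]
There are positive constants $c$ and $C$, depending only on $p$ and $\gamma$, such that for all $n\geq1$ and $f\in\mathcal D_1$,
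\begin{equation}\label{eq:3.5}
 \ell_{p,\gamma}(\fn,f)\leq C\,T_n^\rho\quad(P\text{-a.s.}),
\end{equation}
and
\begin{equation}\label{eq:3.6}
 c\,n^{-\rho}\leq\mathcal R_n(p,\gamma)\leq\sup_{f\in\mathcal D_1}E\,\ell_{p,\gamma}(\fn,f)\leq C\Big(\frac{165}n\Big)^\rho.
\end{equation}
For $\gamma=p-1$ the upper bounds hold with $C=2$ on the whole class $\mathcal D$.
\end{thm}

\begin{proof}
Write $g=\fn-f$, $m=\max(\fn,f)$ and $\ell_{p,\gamma}=\ell_{p,\gamma}(\fn,f)$. We have $|g|\leq m$, $xm\leq1$ and $\int m\,dx\leq2$.

If $p\geq3$, then $x^{p-1}|g|^p\leq x^2|g|^3\leq x|g|^3/m$, so $\ell_{p,p-1}\leq T_n$. For $f\in\mathcal D_1$ the function $m$ vanishes on $[1,\infty)$, and the same bound holds for $\gamma>p-1$.

If $p<3$, put $\kappa=3(\gamma-p+1)/(3-p)$. H\"older's inequality gives
\[
 \ell_{p,\gamma}\leq T_n^{p/3}\bigg(\int_0^\infty(xm)^{p/(3-p)}x^{\kappa-1}\,dx\bigg)^{1-p/3}.
\]
For $\gamma>p-1$ and $f\in\mathcal D_1$, the last integral is at most $1/\kappa$. For $\gamma=p-1$ and $p\geq3/2$, it is at most $\int m\,dx\leq2$. In particular $\ell_{3/2,1/2}\leq\sqrt{2T_n}$. For $1\leq p<3/2$, H\"older's inequality with respect to the measure $|g|\,dx$ now yields
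\[
 \ell_{p,p-1}\leq\ell_{3/2,1/2}^{\,2p-2}\Big(\int|g|\,dx\Big)^{3-2p}\leq2T_n^{p-1}.
\]
This proves \eqref{eq:3.5}. Since $\rho\leq1$, the upper bound in \eqref{eq:3.6} follows from Theorem \ref{th:3.1} and Jensen's inequality.

For the lower bounds we apply Lemma \ref{lem:3.3} three times. First take $k=1$, $J_1=(0,1)$, and the uniform densities on $(0,s)$ and $(0,sn/(n+1))$, where $0<s\leq1$. Then $\int\sqrt{f_0f_1}\,dx=\sqrt{n/(n+1)}$, and we may take
\[
 d_1=s^{\gamma+1-p}\int_{n/(n+1)}^1x^\gamma\,dx.
\]
If $\gamma<p-1$, letting $s\downarrow0$ shows that $\mathcal R_n(p,\gamma)=\infty$. If $\gamma\geq p-1$, the choice $s=1$ gives $\mathcal R_n(p,\gamma)\geq c/n$.

In the other two applications $\gamma\geq p-1$, and we start from a density $f^*\in\mathcal D_1$ and disjoint intervals $J_i$ of the form $[s,t)$. We obtain $f_\omega$ by replacing $f^*$ by its average over $J_i$ on each $J_i$ with $\omega_i=1$. This operation does not lead out of $\mathcal D_1$.

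Take $f^*(x)=3/2-x$ on $(0,1)$, and divide $[1/2,1)$ into $k=\lceil n^{1/3}\rceil$ intervals of length $h=1/(2k)$. All $f_\omega$ are at least $1/2$ on $(0,1)$. So, for $\omega$ and $\omega'$ which differ in one coordinate,
\[
 1-\int\sqrt{f_\omega f_{\omega'}}\,dx\leq\frac14\int(f_\omega-f_{\omega'})^2\,dx=\frac{h^3}{48}\leq\frac1{n+1}.
\]
We may take $d_i=2^{-\gamma-p}h^{p+1}/(p+1)$, and this gives $\mathcal R_n(p,\gamma)\geq cn^{-p/3}$.

Finally, let $\gamma=p-1$. Take $f^*(x)=\min(e^n,1/x)/(n+1)$ on $(0,1)$ and $J_i=[e^{-i},e^{1-i})$, $1\leq i\leq n$. Each $J_i$ has probability $1/(n+1)$, so the first condition of Lemma \ref{lem:3.3} holds. After the substitution $x=e^{-i}z$ we may take
\[
 d_i=\frac1{(n+1)^p}\int_1^e\Big|\frac1z-\frac1{e-1}\Big|^pz^{p-1}\,dz,
\]
which gives $\mathcal R_n(p,p-1)\geq cn^{1-p}$. The largest of the applicable lower bounds has order $n^{-\rho}$.
\end{proof}

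We note some consequences. For $p=2$ and $\gamma=1$, the theorem shows that no estimator improves on the order $n^{-2/3}$ in \eqref{eq:2.16}. It follows that no distribution-free upper bound for $L_n$ has a mean of smaller order than that of $S_n$. The theorem also explains the choice of the weight $x$ for the square error: with any smaller power of $x$, every estimator has infinite maximal risk.

Next, for the scale invariant losses $\ell_{p,p-1}$, the cube root rate $n^{-p/3}$ holds uniformly exactly when $3/2\leq p\leq3$, with no logarithmic factor at either endpoint. The case $p=1$ recovers the known absence of uniform $L_1$-consistency.

Lastly, all these losses are controlled on one event. By \eqref{eq:3.4} and \eqref{eq:3.5}, for every $f\in\mathcal D$ and $0<\alpha<1$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:3.7}
 \int_0^\infty|\fn(x)-f(x)|^px^{p-1}\,dx\leq2\Big(\frac{150}n\ln\frac3\alpha\Big)^{\min(p-1,\,p/3,\,1)}
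\end{equation}
simultaneously for all $p\geq1$.

\end{document}
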